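# Groupwise Maximin Share Fairness with Polylogarithmically Many Extra Bundles

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study *groupwise maximin share fairness* (GMMS) for indivisible goods, which asks for the maximin share guarantee inside every group of agents, with respect to the goods that the group receives. We consider its ordinal relaxation, where an agent computes her share using more bundles than the group has members. For $n$ agents with arbitrary additive valuations, we prove that a single complete allocation gives every member of every group of $k$ agents her maximin share for dividing the group's goods into $k+O(\log^6 n)$ bundles. The number of bundles is therefore $(1+o(1))k$, which is asymptotically optimal, for all groups of size $\omega(\log^6 n)$ at once. To our knowledge, the best previous bound covering all groups was $2k-1$, and bounds of the form $(1+o(1))k$ were known only for the group of all agents. The result follows from a market theorem for responsive valuations over $m$ goods and arbitrary budgets of at most 1. All goods can be priced and allocated within the budgets so that no agent prefers a bundle she can afford, once personal surcharges totalling $O(\log^6(nm))$ are added to her prices. Our results are existential, and they do not improve the known guarantees for small groups.

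## 1 Introduction

Fair division asks how resources should be shared among agents who value them differently. For indivisible goods, a standard benchmark is the *maximin share* (MMS) of Budish (2011): the value an agent can secure by dividing the goods into one bundle per agent and taking the worst bundle. It cannot always be given to everyone (Kurokawa et al., 2018), so two relaxations are widely studied. A *multiplicative* guarantee gives each agent a fraction of her share. An *ordinal* guarantee, called 1-out-of-$d$ MMS, gives her the full share for a division into a larger number $d$ of bundles.

An MMS allocation may still treat an agent badly in comparison with some of the others. *Groupwise maximin share fairness* (GMMS), due to Barman et al. (2018), rules this out by imposing the guarantee within every group. For additive valuations, their multiplicative factor of $1/2$ was raised to $4/7$ (Amanatidis et al., 2020; Chaudhury et al., 2021), then to $\phi-1\approx0.618$ (Amanatidis et al., 2026a), and recently to $2/3$ (Amanatidis et al., 2026b).

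For the group of all agents, the loss is now known to vanish as $n$ grows. In particular, $n+O(\log^2 n)$ bundles suffice (Feige and Grinberg, 2026a). Results of this kind can assume that all agents rank the goods in the same order. As Amanatidis et al. (2026a) point out, no such reduction is known for GMMS. There are also exponentially many groups, and their shares depend on the allocation being built. This raises a basic question: does fairness within all groups force a constant-factor loss, even in the large ones? We show that for ordinal guarantees it does not.

**Our Contributions.** In all of our results, every good is allocated exactly once and the agents' rankings may be unrelated.

- For additive valuations, there is an allocation in which every group of $k$ agents satisfies 1-out-of-$(k+\Delta)$ MMS with respect to its own goods, where $\Delta=O(\log^6 n)$ (Theorem 4a).
- In the same allocation, each member of a group of size $k\ge\Delta/\varepsilon$ gets a $1-2\varepsilon$ fraction of her ordinary maximin share within the group, after at most $\lceil\Delta/\varepsilon\rceil$ goods are left out of the comparison (Theorem 4b).
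- Both statements come from an approximate competitive equilibrium that clears the market exactly (Theorem 3). It exists for all responsive valuations and unequal budgets. It extends the ordinal guarantee to that setting with $\Delta=O(\log^6(nm))$, where $m$ is the number of goods (Corollary 1).

For comparison, envy-freeness up to one good (EF1) is inherited by every group and so gives 1-out-of-$(2k-1)$ MMS there. We know of no better earlier bound for all groups in general additive instances. Our bound improves on it once $k>\Delta+1$. We do not improve the multiplicative factor $2/3$, and we do not claim EF1 or a polynomial-time algorithm.

**Technical Considerations.** The agents in our market buy *turns* in a picking sequence, and higher bids pick earlier. The price of a good is the bid of the turn that takes it. A fixed-point argument gives a fractional equilibrium, and the difficulty lies in rounding it. Every turn must receive an acceptable good. At the same time, no agent may see many attractive goods become cheap. Holding back a small fraction of the supply would help with the first requirement but can violate the second.

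We let each turn spread its pick over a window of its owner's best remaining goods. The room for error in Hall's conditions is then measured by the cut function of an undirected graph. The order of the turns defines a random tree that crosses each cut only a few times in expectation, relative to the value of the cut. This lets a single application of discrepancy rounding control all cuts.

**Related Work.** For the group of all agents, Ezra and Garbuz (2026a) obtained $n+O(\sqrt{n\log n})$ bundles before the result of Feige and Grinberg (2026a), which is sharper than ours for that one group. Lin et al. (2026) and Feige and Grinberg (2026b) showed that the multiplicative factor tends to 1, although it is at most $20/21$ for four agents (Ezra and Garbuz, 2026b). Akrami and Reichert (2026) and Hosseini and Pathak (2026) combine EF1 with ordinal guarantees that lose a constant factor in the number of bundles. Cohen et al. (2027) obtain a vanishing loss for *epistemic* GMMS, where each agent may first rearrange the goods of the others. Our comparisons use the actual bundles.

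*Markets.* We follow Budish (2011) in rounding a convexified equilibrium and in deriving ordinal shares by counting money. His equilibrium needs only one extra bundle, but it may allocate more copies of a good than exist. Barman and Krishnamurthy (2019) clear the market exactly, but may change each budget by the price of a good. Our fractional draft is related to the picking sequences of Bouveret and Lemaître (2016) and the eating procedure of Bogomolnaia and Moulin (2001). Other borrowed techniques are credited where they are used.

## 2 Preliminaries

There is a set $N=[n]$ of $n\ge2$ agents and a set $M$ of $m\ge1$ goods. Agent $i$ has a valuation $v_i:2^M\to\mathbb R_{\ge0}$. It is *responsive* if there is a strict ranking $\succ_i$ of $M$ such that $v_i(T')\ge v_i(T)$ whenever some injection $T\to T'$ maps each good to one ranked at least as high. Additive, budget-additive and unit-demand valuations are responsive.

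An *allocation* $\mathcal A=(A_1,\dots,A_n)$ is a partition of all of $M$ into possibly empty bundles. For $N'\subseteq N$, let $A(N')=\bigcup_{j\in N'}A_j$. For a vector $p$ and a set $T$ of its indices, we write $p(T)=\sum_{g\in T}p(g)$.

### 2.1 Fairness notions

**Definition 1.** The *$d$-maximin share* of agent $i$ for $S\subseteq M$ is $\mu_i(d,S)=\max\min_{j\le d}v_i(T_j)$, where the maximum is over partitions $(T_1,\dots,T_d)$ of $S$.

**Definition 2.** An allocation is *1-out-of-$(k+\Delta)$ GMMS* if $v_i(A_i)\ge\mu_i(|N'|+\Delta,A(N'))$ for every $N'\subseteq N$ and $i\in N'$.

Exact GMMS is the case $\Delta=0$. An allocation is *EF1* if, for all $i,j$ with $A_j\neq\emptyset$, some $g\in A_j$ satisfies $v_i(A_i)\ge v_i(A_j\setminus\{g\})$. EF1 allocations always exist (Lipton et al., 2004).

### 2.2 Rounding tools

**Theorem 1 (Bansal et al., 2019).** *For any vectors $w_1,\dots,w_\ell$ of Euclidean norm at most 1, there are random signs $\epsilon_j\in\{-1,1\}$ such that $\mathbb E\exp\langle h,\sum_j\epsilon_jw_j\rangle\le\exp(20\|h\|^2)$ for every vector $h$.*

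**Theorem 2 (Karger and Stein, 1996).** *Consider an undirected graph with $V$ vertices, nonnegative edge weights and minimum cut value $c>0$. For every integer $a\ge1$, at most $V^{2a}$ cuts have value at most $ac$.*

We also use the theorem of Mendelsohn and Dulmage (1958): if one matching of a bipartite graph covers a given set of left vertices and another covers a given set of right vertices, then some matching covers both sets.

The following consequence of Theorem 1 is proved in Appendix A.

**Lemma 1.** *Let $z_1,\dots,z_n$ be probability distributions on disjoint finite sets with union $\mathcal P$. For each $\pi\in\mathcal P$, let $a(\pi)$ be a vector of norm at most 1. There is a joint random choice of one $\pi_i$ from the support of each $z_i$ with the following properties. For $f:\mathcal P\to\mathbb R$, write $z(f)=\sum_i\mathbb E_{\pi\sim z_i}f(\pi)$ and $\operatorname{dev}(f)=\sum_if(\pi_i)-z(f)$. Then*

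*a) $\mathbb E\exp(\operatorname{dev}\langle h,a(\cdot)\rangle)\le\exp(400\|h\|^2)$ for every vector $h$;*

*b) $\mathbb E\exp(\lambda\operatorname{dev}(f))\le\exp(400\lambda^2z(f))$ for every $f:\mathcal P\to[0,1]$ and $|\lambda|\le1/400$.*

## 3 A Market for Picking Turns and a Groupwise Guarantee

The central result of the paper is the following theorem.

**Theorem 3.** *For responsive valuations and any budgets $\beta_1,\dots,\beta_n\in[0,1]$, there are an allocation $\mathcal A$, prices $p\in\mathbb R_{\ge0}^M$, surcharges $\sigma_1,\dots,\sigma_n\in\mathbb R_{\ge0}^M$ and an integer $\Delta=O(\log^6(nm))$ such that, for every agent $i$,*

*a) $p(A_i)\le\beta_i$;*

*b) $v_i(A_i)\ge v_i(T)$ for every $T\subseteq M$ with $p(T)+\sigma_i(T)\le\beta_i$;*

*c) $\sigma_i(M)\le\Delta$.*

Part c) bounds an agent's surcharges over the whole market, so it applies to every group at once.

**Corollary 1.** *In this allocation, $v_i(A_i)\ge\mu_i(d,A(N'))$ for every agent $i$, group $N'$ and positive integer $d$ with $d\beta_i\ge\beta(N')+\Delta$. In particular, responsive valuations admit a 1-out-of-$(k+O(\log^6(nm)))$ GMMS allocation.*

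*Proof.* By a) and c), the set $A(N')$ costs at most $d\beta_i$ under $p+\sigma_i$. Any partition of it into $d$ bundles has a bundle of cost at most $\beta_i$, and b) applies to that bundle. For the second statement, set all budgets to 1. ∎

We prove Theorem 3 in four steps. We construct a fractional equilibrium, study its cuts (Lemmas 2 and 3), round the agents' purchases (Lemma 4), and match the purchased turns to goods (Lemma 5).

Let $L_0$ be a sufficiently large absolute integer constant, and set
$$L=\max\{L_0,\lceil2\log_2(2nm)\rceil\},\qquad K=L^4.$$
Add $(n+K)m$ dummy goods, which every agent ranks below all real goods, and call the enlarged set $G$. Then $|G|+1\le2^L$ and $2nm\le2^L$. No other constant below depends on $L_0$.

### 3.1 The fractional draft

A *slot* is a pair consisting of an agent, its owner, and a bid in $\{1/m,2/m,\dots,1\}$. Number the $J=nm$ slots in order of nonincreasing bid, and let $b_s$ be the bid of slot $s$.

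A *plan* $\pi$ of agent $i$ consists of a target set $T\subseteq M$ and, for each $g\in T$, a slot $s(g)$ of agent $i$, subject to $\sum_{g\in T}b_{s(g)}\le\beta_i$. For each target $g$, the plan buys one *turn* in slot $s(g)$. If $y_s(\pi)$ denotes the number of turns it buys in slot $s$, then
$$\sum_s b_s\,y_s(\pi)\le1.\tag{1}$$

Let $z=(z_1,\dots,z_n)$ consist of a distribution over plans for each agent, and let $x_s=z(y_s)$ be the expected number of turns in slot $s$. Then $x_s\le1/b_s$ and $\sum_sx_s\le nm$. Define the *window size* $R_s=K/b_s$.

> **Algorithm 1: Fractional-Draft$(z)$**
>
> 1. Set $r_0(g)=1$ for every $g\in G$.
> 2. For $s=1,\dots,J$:
>    - The owner of $s$ goes down her ranking and marks the first $R_s$ units of the remaining supply $r_{s-1}$.
>    - Let $q_s(g)$ be the marked amount of $g$ divided by $R_s$.
>    - Set $r_s=r_{s-1}-x_sq_s$.
> 3. Set $\rho=r_J$.

The total remaining supply is always at least $|G|-nm\ge Km\ge R_s$, so each $q_s$ is a probability distribution on $G$. Moreover, $x_sq_s\le r_{s-1}/K$. Thus, coordinatewise,
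$$R_sq_s\le r_{s-1}\le2r_s,\qquad r_s=\rho+\sum_{t>s}x_tq_t,\tag{2}$$
and the identity also holds for $s=0$. All these vectors are continuous in $z$.

For a slot $s$ of agent $i$ and $g\in M$, let $\psi_s(g)$ be the number
$$r_{s-1}(\{h:h\succeq_i g\})/R_s-1,$$
truncated to the interval $[0,1]$. If $\psi_s(g)>0$, then $q_s$ is supported on goods that $i$ ranks at least as high as $g$. The set $U_s=\{g\in M:\psi_s(g)<1\}$ is an initial segment of her ranking, and
$$r_{s-1}(U_s)\le2R_s.\tag{3}$$

The *score* of a plan of agent $i$ is $v_i(T)\prod_{g\in T}\psi_{s(g)}(g)$, which is continuous in $z$. Map $z$ to the set of profiles in which each agent uses only plans of maximum score under $z$. This correspondence has nonempty convex values and a closed graph, so it has a fixed point by Kakutani's theorem. From now on, $z$ is such a fixed point and $\tau_i$ is the maximum score of agent $i$.

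### 3.2 Cuts and layouts

For $W\subseteq G$, define
$$\kappa(W)=\rho(W)+\sum_sx_s\,q_s(W)\bigl(1-q_s(W)\bigr).$$
By (2), $|W|=\rho(W)+\sum_sx_sq_s(W)$. Hence
$$\sum_sx_sq_s(W)^2=|W|-\kappa(W),\qquad\sum_sx_s\bigl(2q_s(W)-q_s(W)^2\bigr)=|W|+\kappa(W)-2\rho(W).\tag{4}$$
These identities will provide the slack in Hall's conditions for the turns and for the goods, respectively.

**Lemma 2.** *Every nonempty $W\subseteq G$ has $\kappa(W)\ge1/2$. Moreover, $\sum_{W\ne\emptyset}e^{-10L\kappa(W)}\le1/100$.*

*Proof.* Let $s$ be the last slot with $q_s(W)>1/2$, or $0$ if there is none. If $s=0$, then $r_s(W)=|W|\ge1$. Otherwise, (2) gives $r_s(W)\ge K/4\ge1$. In both cases,
$$\kappa(W)\ge\rho(W)+\tfrac12\sum_{t>s}x_tq_t(W)\ge\tfrac12r_s(W)\ge\tfrac12.$$

Consider the graph on $G\cup\{\bot\}$ in which the edge $\{g,h\}$ has weight $\sum_sx_sq_s(g)q_s(h)$ and the edge $\{g,\bot\}$ has weight $\rho(g)$. The cut defined by $W$ has value $\kappa(W)$. By Theorem 2, for each integer $a\ge1$ at most $2^{2L(a+1)}\le2^{4La}$ sets satisfy $a/2\le\kappa(W)<(a+1)/2$. The sum is therefore at most $\sum_{a\ge1}2^{4La}e^{-5La}\le1/100$. ∎

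For each power of two $B$ with $1\le B\le m$, let the *class* $S_B$ consist of the slots with $1/(2B)<b_s\le1/B$. There are at most $L$ classes, and they partition the slots.

A *layout* for $S_B$ is a sequence $\gamma$ of at most $2^L$ goods, with repetitions allowed, together with two positions $\alpha_s,\alpha'_s$ for each $s\in S_B$. For a set $Z$ of positions, $\operatorname{runs}(Z)$ is the number of maximal intervals in $Z$. We write $Z_W=\{j:\gamma_j\in W\}$.

The next lemma is our substitute for a common ranking of the goods. Its proof couples the distributions $q_s$ through one shared sequence of samples, as in Kleinberg and Tardos (2002).

**Lemma 3.** *Each class $S_B$ has a random layout such that*

*a) for every $s\in S_B$, the goods $\gamma_{\alpha_s}$ and $\gamma_{\alpha'_s}$ are independent, each with distribution $q_s$;*

*b) for every $W\subseteq G$, $\ \mathbb E\operatorname{runs}(Z_W)\le74L\,\kappa(W)/(KB)$.*

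*Proof.* Let $R=KB/2$, and let $S$ be the set of all slots with $b_s\le1/B$. This is a final segment of the order of the slots. By (2), $Rq_s\le r_s$ for all $s\in S$.

Let $\Omega=G\times(0,1]$, a space of total measure $|G|$. A point $(g,u)$ *belongs to* slot $t$ if $r_t(g)<u\le r_{t-1}(g)$, and it belongs to $\bot$ if $u\le\rho(g)$. For $s\in S$, the set
$$\Omega_s=\{(g,u)\in\Omega:u\le Rq_s(g)\}$$
has measure $R$. Each of its points belongs to $\bot$ or to a slot later than $s$.

Draw independent uniform points $\omega_1,\omega_2,\dots$ from $\Omega$. The first two that fall in $\Omega_s$ are the *anchors* of $s$. Their goods are independent and have distribution $q_s$.

Form a graph whose nodes are a root $\bot$ and the anchors of all slots in $S$. An anchor that belongs to $\bot$ has parent $\bot$. An anchor that belongs to a slot $t$, necessarily in $S$, has the first anchor of $t$ as its parent. Following parents leads to later and later slots and then to $\bot$, so the graph is a tree. List its at most $2J\le2^L$ non-root nodes in depth-first preorder. Let $\gamma$ be the sequence of their goods, and let $\alpha_s,\alpha'_s$ be the positions of the anchors of $s$. This proves a).

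For b), assume $W\ne\emptyset$. Color a point black if its good is in $W$. Color all other points and the root white. The closed depth-first walk changes color at least $2\operatorname{runs}(Z_W)$ times and traverses each edge twice. So it suffices to bound the expected number of edges whose endpoints have different colors.

Let $P=\lceil8L|G|/R\rceil\le9L|G|/R$. Any block of $P$ samples misses a given $\Omega_s$ with probability at most $e^{-8L}$. Hence all anchors are among the first $2P$ samples, except with probability at most $2^Le^{-8L}$. Since $2R\le|G|\le2^L$, the exceptional event contributes at most $4^Le^{-8L}\le1/(2R)\le\kappa(W)/R$ to the expectation.

Otherwise, each edge we count has as its child a distinct sample $\omega_j$, $j\le2P$, for which one of the following holds:

- $\omega_j$ belongs to $\bot$ and is black;
- $\omega_j$ belongs to some $t\in S$ and differs in color from the first anchor of $t$.

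We bound the unconditional probability of these events for a fixed $j$. A point belonging to $t$ is not in $\Omega_t$. Given that $\omega_j$ is such a point, the first anchor of $t$ is determined by the other samples, so its good still has distribution $q_t$. The probability is therefore
$$\frac1{|G|}\Bigl(\rho(W)+2\sum_{t\in S}x_tq_t(W)(1-q_t(W))\Bigr)\le\frac{2\kappa(W)}{|G|}.$$
Altogether, $\mathbb E\operatorname{runs}(Z_W)\le(36L+1)\kappa(W)/R\le74L\kappa(W)/(KB)$. ∎

### 3.3 Choosing one plan per agent

We now round $z$. There are too many sets $W$ for a direct union bound. Within a fixed layout, however, a set of positions with $j$ runs is described by $2j$ endpoints, which makes a union bound possible. We choose plans that work for almost all layouts, and then handle each $W$ by averaging over the layouts.

**Lemma 4.** *One can choose a plan $\pi_i$ in the support of each $z_i$ so that the integers $X_s=\sum_iy_s(\pi_i)$ satisfy*

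*a) $\bigl|\sum_s(X_s-x_s)\,q_s(W)^\nu\bigr|\le\kappa(W)/8$ for every $W\subseteq G$ and $\nu\in\{1,2\}$;*

*b) $\sum_{t>s}X_t\,q_t(U_s)\le4R_s$ for every slot $s$.*

*Proof.* **Step 1: the vectors.** Each position in $[2^L]$ lies in at most $2L$ dyadic intervals, and each interval is a disjoint union of at most $2L$ dyadic intervals. For every set $Z$ of positions, fix a partition of $Z$ into at most $2L\operatorname{runs}(Z)$ dyadic intervals.

A class $S_B$ has finitely many layouts. Take a Euclidean space with one coordinate for each pair $(\Gamma,Q)$ of a layout and a dyadic interval, and let $\Pr(\Gamma)$ be the probability of $\Gamma$ in Lemma 3. Define the following vectors, whose unspecified entries are zero.

- For $s\in S_B$, the vector $a_s$ has entry $\sqrt{\Pr(\Gamma)}$ at $(\Gamma,Q)$ if $\alpha_s\in Q$ in layout $\Gamma$.
- For $W\subseteq G$, the vector $h_{B,W}$ has entry $\sqrt{\Pr(\Gamma)}$ at $(\Gamma,Q)$ if $Q$ occurs in the partition of $Z_W$ in layout $\Gamma$.

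By Lemma 3 and $K=L^4$,
$$\langle a_s,h_{B,W}\rangle=q_s(W),\qquad\|a_s\|^2\le2L,\qquad\|h_{B,W}\|^2\le\frac{148\,\kappa(W)}{L^2B}.\tag{5}$$
In the orthogonal sum of these spaces over all classes, put
$$a(\pi)=\frac1{\sqrt{2L}}\sum_B\sum_{s\in S_B}\frac{y_s(\pi)}{2B}\,a_s.$$
By (1) and the triangle inequality, $\|a(\pi)\|\le1$. Choose the plans at random by Lemma 1 with these vectors.

**Step 2: a fixed set of slots.** Fix a class $S_B$. For $I\subseteq S_B$, define
$$V(I)=\min_{W\subseteq G}\Bigl\{\frac{\kappa(W)}L+\sum_{s\in S_B}x_s\,\bigl|\mathbf 1_I(s)-q_s(W)\bigr|\Bigr\}.$$
Let $W$ attain the minimum, and write $\xi_s=(X_s-x_s)/(2B)$. Then
$$\xi(I)=\sum_{s\in S_B}\xi_sq_s(W)+\sum_{s\in I}\xi_s\bigl(1-q_s(W)\bigr)-\sum_{s\in S_B\setminus I}\xi_sq_s(W).$$
The first sum equals $\operatorname{dev}\langle\sqrt{2L}\,h_{B,W},a(\cdot)\rangle$. The other two equal $\operatorname{dev}(f_1)$ and $\operatorname{dev}(f_2)$, where $f_1(\pi)$ and $f_2(\pi)$ are obtained by replacing $\xi_s$ with $y_s(\pi)/(2B)$ in those sums. By (1), both functions take values in $[0,1]$, and
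$$z(f_1)+z(f_2)=\frac1{2B}\sum_{s\in S_B}x_s\,|\mathbf 1_I(s)-q_s(W)|.$$
Hölder's inequality for three factors, Lemma 1 and (5) give an absolute constant $C_1$ such that
$$\mathbb E\exp(\lambda\,\xi(I))\le\exp\bigl(C_1\lambda^2V(I)/B\bigr)\qquad\text{for }|\lambda|\le1/1200.$$
Fix a constant $\lambda\in(0,1/1200]$ with $2C_1\lambda\le1/100$, and let $C_2=20/\lambda$. Markov's inequality, applied with $\lambda$ and with $-\lambda$, gives for every $j\ge1$
$$\Pr\Bigl[\,|X(I)-x(I)|>\frac{V(I)}{100}+C_2BLj\Bigr]\le2e^{-10Lj}.\tag{6}$$

**Step 3: almost all layouts.** Given a layout for $S_B$ and a set $Z$ of positions, let
$$I_1(Z)=\{s\in S_B:\alpha_s\in Z\},\qquad I_2(Z)=\{s\in S_B:\alpha_s,\alpha'_s\in Z\}.$$
Call the layout *balanced* for $X$ if, for every $Z$ and both $I\in\{I_1(Z),I_2(Z)\}$,
$$|X(I)-x(I)|\le\frac{V(I)}{100}+C_2BL\operatorname{runs}(Z).\tag{7}$$
This is trivial for $Z=\emptyset$, and at most $4^{Lj}$ sets $Z$ have $j$ runs. By (6), a fixed layout is unbalanced with probability at most $\sum_{j\ge1}4\cdot4^{Lj}e^{-10Lj}\le e^{-7L}$ over the choice of $X$.

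Let $\eta(X)$ be the sum of $\Pr(\Gamma)$ over the unbalanced layouts of all classes. Then $\mathbb E\,\eta(X)\le Le^{-7L}$, so $\eta(X)\le e^{-5L}$ with probability at least $3/4$.

We show that every such $X$ satisfies a). Fix $\nu$ and $W$, which we may take to be nonempty. For each class, draw a layout by Lemma 3 and let $I=I_\nu(Z_W)$. Expectations are now over the layout only. Writing $q=q_s(W)$, Lemma 3a gives
$$\mathbb E\,\mathbf 1_I(s)=q^\nu,\qquad\mathbb E\,|\mathbf 1_I(s)-q|=q^\nu(1-q)+(1-q^\nu)q\le3q(1-q).$$
By the first identity, $\sum_s(X_s-x_s)q_s(W)^\nu$ is the sum of $\mathbb E[X(I)-x(I)]$ over the classes. By the second, using this $W$ in the definition of $V(I)$, the sum of $\mathbb E\,V(I)$ over the classes is at most $4\kappa(W)$.

Use (7) for balanced layouts and $|X(I)-x(I)|\le nm\le2^L$ for the others. With Lemma 3b, we obtain
$$\Bigl|\sum_s(X_s-x_s)q_s(W)^\nu\Bigr|\le\frac{4\kappa(W)}{100}+\frac{74C_2L^3}{K}\,\kappa(W)+2^Le^{-5L}\le\frac{\kappa(W)}8.$$
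The last inequality uses $K=L^4$, $\kappa(W)\ge1/2$ and $L\ge L_0$.

**Step 4: part b).** Fix $s$ and let $f(\pi)=\frac{b_s}2\sum_{t>s}y_t(\pi)q_t(U_s)$. For $t>s$, (2) and (3) give $q_t(U_s)\le2R_s/R_t=2b_t/b_s$. So $f$ takes values in $[0,1]$ by (1). Also, $z(f)\le\frac{b_s}2r_s(U_s)\le K$.

If b) fails for $s$, then $\sum_if(\pi_i)>2K$, and hence $\operatorname{dev}(f)>K$. By Lemma 1b with $\lambda=1/800$, this has probability at most $e^{-K/1600}$. A union bound over at most $2^L$ slots shows that b) holds with probability at least $3/4$. Thus some choice of plans satisfies both a) and b). ∎

### 3.4 From turns to goods

Fix the plans of Lemma 4, so that slot $s$ has $X_s$ turns. We find a matching by sampling edges and counting cuts, following an idea of Goel et al. (2010).

**Lemma 5.** *The turns can be matched to distinct goods of $G$ so that, for every slot $s$,*

*a) each turn in slot $s$ receives a good in the support of $q_s$;*

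*b) at most $1536LR_s$ goods of $U_s$ are unmatched or are matched to turns in slots later than $s$.*

*Proof.* Let $D=128L$. Each turn in slot $s$ draws a *shortlist* of $D$ samples from $q_s$. Each good $g$ is declared *optional* with probability $1-e^{-D\rho(g)}$. All these choices are independent.

Let $Y(W)$ be the number of turns whose shortlist is contained in $W$. We first show that, for $a\ge0$,
$$\Pr\Bigl[Y(W)\ge\sum_sX_sq_s(W)^2+a\Bigr]\le e^{-32La}.\tag{8}$$
Put $\lambda=32L=D/4$. The function $(e^{\lambda u}-1)/u^{2\lambda}$ is nonincreasing on $(0,1]$, because its logarithmic derivative is
$$\lambda+\frac{\lambda}{e^{\lambda u}-1}-\frac{2\lambda}u\le\lambda+\frac1u-\frac{2\lambda}u\le0.$$
Hence $1+u^{2\lambda}(e^\lambda-1)\le e^{\lambda u}$ on $[0,1]$. With $u=q_s(W)^2$, a turn in slot $s$ is counted in $Y(W)$ with probability $u^{2\lambda}$. Therefore $\mathbb Ee^{\lambda Y(W)}\le\exp(\lambda\sum_sX_sq_s(W)^2)$, which gives (8).

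Now fix a nonempty $W$ and write $\kappa=\kappa(W)$. There are two bad events.

*The first is that $Y(W)>|W|$.* By (4) and Lemma 4a, $\sum_sX_sq_s(W)^2\le|W|-7\kappa/8$. By (8), the event has probability at most $e^{-28L\kappa}$.

*The second is that $W$ has no optional good and fewer than $|W|$ shortlists meet $W$.* If $\rho(W)\ge\kappa/8$, its probability is at most $e^{-D\rho(W)}\le e^{-16L\kappa}$. Otherwise, (4) and Lemma 4a give
$$\sum_sX_s\bigl(1-q_s(G\setminus W)^2\bigr)=\sum_sX_s\bigl(2q_s(W)-q_s(W)^2\bigr)\ge|W|+\frac{3\kappa}8.$$
Exactly $\sum_sX_s-Y(G\setminus W)$ shortlists meet $W$. So the event implies $Y(G\setminus W)>\sum_sX_sq_s(G\setminus W)^2+3\kappa/8$, which has probability at most $e^{-12L\kappa}$ by (8).

By Lemma 2, with probability at least $0.98$ no bad event occurs for any $W$. In that case, join every turn to the goods on its shortlist. Hall's condition holds for the set of all turns and also for the set of all non-optional goods. By the Mendelsohn–Dulmage theorem, one matching covers both sets. It satisfies a).

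Every good counted in b) is optional or was sampled by a turn in a slot later than $s$. The number of optional goods in $U_s$, plus the number of such samples in $U_s$, is a sum of independent indicators. By (3) and Lemma 4b, its mean is at most $D(\rho(U_s)+4R_s)\le6DR_s$. By the Chernoff bound, it exceeds $12DR_s=1536LR_s$ with probability at most $e^{-2DR_s}\le e^{-K}$. A union bound over the slots completes the proof. ∎

*Proof of Theorem 3.* Take the matching of Lemma 5 and discard the dummy goods. Give each matched good to the owner of its turn, at a price equal to the bid of that turn. Give every unmatched good to agent 1 at price zero. Each plan respects its owner's budget, so a) holds.

We claim that $v_i(A_i)\ge\tau_i$. This is clear if $\tau_i=0$. Otherwise, $\pi_i$ has score $\tau_i>0$. Its target set $T$ thus satisfies $v_i(T)\ge\tau_i$, and $\psi_{s(g)}(g)>0$ for every $g\in T$. The turn bought for $g$ therefore receives a good ranked at least as high as $g$, which is a real good. These goods are distinct, so responsiveness gives $v_i(A_i)\ge v_i(T)\ge\tau_i$.

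For $g\in M$, let $p_i(g)$ be the least bid of a slot $s$ of agent $i$ with $g\notin U_s$. If there is no such slot, let $p_i(g)=1+1/m$. Define
$$\sigma_i(g)=\max\{p_i(g)-p(g),\,0\}.$$
Suppose $p(T)+\sigma_i(T)\le\beta_i$. Then $p_i(T)\le\beta_i\le1$, so bidding $p_i(g)$ for each $g\in T$ is a plan. All its factors $\psi$ equal 1, so its score is $v_i(T)$. Hence $v_i(T)\le\tau_i\le v_i(A_i)$, which proves b).

Finally, $p(g)$ and $p_i(g)$ are multiples of $1/m$, so
$$\sigma_i(g)\le\frac1m\Bigl(1+\bigl|\{\text{slots }s\text{ of }i:\ p(g)<b_s<p_i(g)\}\bigr|\Bigr).$$
If $p(g)<b_s<p_i(g)$, then $g\in U_s$, and $g$ is unmatched or is matched in a slot later than $s$. Summing over $g$ and applying Lemma 5b gives
$$\sigma_i(M)\le1+\frac1m\sum_{j=1}^m1536L\cdot\frac{Km}{j}=O(L^6).$$
This proves c). ∎

## 4 Improved Guarantees for Additive Valuations

For additive valuations we can remove the dependence on the number of goods.

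**Theorem 4.** *For every instance with $n\ge2$ additive agents, there are an integer $\Delta=O(\log^6n)$ and an allocation $\mathcal A$ such that the following hold for every group $N'$, of size $k$, and every $i\in N'$.*

*a) $v_i(A_i)\ge\mu_i(k+\Delta,A(N'))$.*

*b) For every $\varepsilon\in(0,1)$, there is a set $E$ of at most $\lceil\Delta/\varepsilon\rceil$ goods such that*
$$v_i(A_i)\ge(1-\varepsilon-\Delta/k)\cdot\mu_i(k,A(N')\setminus E).$$

We pack the goods into $O(n^3)$ lots and run the market on the lots. An agent may split lots when she computes her share, and part a) allows no loss in value. The next lemma deals with this.

**Lemma 6.** *For additive valuations, there are an integer $\Delta=O(\log^6n)$, an allocation $\mathcal A$ and costs $c_1,\dots,c_n\in\mathbb R^M_{\ge0}$ such that, for every agent $i$,*

*a) $v_i(T)\le v_i(A_i)$ whenever $c_i(T)\le1$;*

*b) $c_i(A(N'))\le|N'|+\Delta$ for every $N'\subseteq N$.*

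*Proof.* Let $n_0\ge3$ be a large constant. If $n<n_0$, take an EF1 allocation and set $c_i(g)=\min\{v_i(g)/v_i(A_i),2\}$, with the conventions $0/0=0$ and $u/0=\infty$ for $u>0$. Then a) holds and every $A_j$ costs at most 3, so $\Delta=2n_0$ suffices.

Assume $n\ge n_0$, and set
$$\delta=\frac1{3n},\qquad\ell=12n^2,\qquad\theta=\frac1{8(\ell+1)}.$$
Let $w_i$ be agent $i$'s total value for the goods outside her top $\ell$. Give each good that is in nobody's top $\ell$ the weight $\sum_{i:w_i>0}v_i(g)/w_i$, and call it *small* if this weight is at most $\theta$. The weights sum to at most $n$.

Pack the small goods greedily into *bags* of weight at most $2\theta$, all but at most one of which weigh more than $\theta$. Each bag is worth at most $2\theta w_i$ to agent $i$, also when $w_i=0$. The *lots* are the bags and the singletons of the remaining goods. There are at most $n\ell+n/\theta+1=O(n^3)$ lots.

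Apply Theorem 3 to the lots with unit budgets. This gives $\mathcal A$, prices $p$, and surcharges of total at most $\Delta_0=O(\log^6n)$ for each agent. By the choice of $n_0$, we have $\Delta_0\le n$. Fix an agent $i$ and let $c=p+\sigma_i$. The total cost of all lots under $c$ is at most $2n$.

If $w_i=0$, let $c'=c$. Otherwise, let $H$ be the union of the lots of cost at most $\delta/2$. Fewer than $4n/\delta=\ell$ lots lie outside $H$, so
$$v_i(H)\ge w_i-2\theta\ell w_i\ge w_i/2.$$
Obtain $c'$ from $c$ by distributing an additional cost of 2 over the lots in $H$, in proportion to $v_i$. In both cases, extend $c'$ to individual goods by splitting the cost of each lot in proportion to $v_i$, or evenly if the lot is worthless to $i$.

**Claim.** *If $T\subseteq M$ and $c'(T)\le1-\delta$, then $v_i(T)\le v_i(A_i)$.*

To prove the claim, view the small goods of $T$ as a fractional selection of bags, in which a bag $F$ of positive value has fraction $v_i(T\cap F)/v_i(F)$. This selection has the same value and no greater $c'$-cost. A fractional knapsack problem has an optimal solution with at most one fractional item. Replace the selection by such a solution of no greater cost, drop the fractional bag, and keep the non-small goods of $T$. The result is a union of lots $T'$ with
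$$c'(T')\le1-\delta,\qquad v_i(T')\ge v_i(T)-2\theta w_i.$$
If $w_i=0$, the claim follows from Theorem 3b.

Otherwise, the additional cost on $H$ forces $v_i(T'\cap H)\le v_i(H)/2$. Thus $v_i(H\setminus T')\ge w_i/4$. Group the lots of $H\setminus T'$ greedily into sets of $c$-cost at most $\delta$, all but at most one of which cost more than $\delta/2$. There are at most $\ell+1$ such sets, so one of them is worth at least $w_i/(4(\ell+1))=2\theta w_i$. Adding it to $T'$ gives a union of lots of $c$-cost at most 1 and value at least $v_i(T)$. Theorem 3b now proves the claim.

Set $c_i=c'/(1-\delta)$, so that a) is the claim. For a group $N'$ of size $k$, we have $k+\Delta_0+3\le3n=1/\delta$. Therefore
$$c_i(A(N'))\le\frac{k+\Delta_0+2}{1-\delta}\le k+\Delta_0+3,$$
and b) holds with $\Delta=\Delta_0+3$. ∎

*Proof of Theorem 4.* Take the allocation and costs of Lemma 6. Every partition of $A(N')$ into $k+\Delta$ bundles has a bundle of $c_i$-cost at most 1. This proves a).

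For b), let $E$ consist of the $\lceil\Delta/\varepsilon\rceil$ costliest goods of $A(N')$ under $c_i$, or of all its goods if there are fewer. If some remaining good costs at least $\varepsilon$, then $c_i(E)\ge\Delta$. The remaining goods then cost at most $k$ in total, and $v_i(A_i)\ge\mu_i(k,A(N')\setminus E)$.

Otherwise, every remaining good costs less than $\varepsilon$. Any partition of these goods into $k$ bundles has a bundle $T$ with $c_i(T)\le1+\Delta/k$. If $c_i(T)\le1$, then $v_i(A_i)\ge v_i(T)$. If not, sort $T$ by nonincreasing ratio of value to cost, with the goods of cost zero first. The longest prefix of cost at most 1 costs more than $1-\varepsilon$. Applying Lemma 6a to this prefix gives
$$v_i(A_i)\ge\frac{1-\varepsilon}{1+\Delta/k}\,v_i(T)\ge(1-\varepsilon-\Delta/k)\,v_i(T).\qquad∎$$

## 5 Discussion

For additive valuations, polylogarithmically many extra bundles suffice to satisfy every group at once, as they do for the group of all agents alone. In ordinal terms, then, the groupwise requirement has a vanishing relative cost in all groups of size $\omega(\log^6 n)$. We have not optimized the exponent or the constants.

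Three questions remain open. First, can the extra term be made $o(k)$ independently of $n$? Second, can our guarantee be combined with EF1 or with a constant multiplicative GMMS factor? This would protect small groups too, for which an agent's surcharges may hide the few goods that matter most to her. Third, can such allocations be found in polynomial time? Our proof starts from a fixed point, but Theorem 4 needs only the personal costs of Lemma 6, which may be easier to compute than common prices.

## Appendix A: The Rounding Lemma

We round one binary digit at a time, as in Lovász et al. (1986). To obtain both conclusions together, we append a separate coordinate to each vector, as in Harshaw et al. (2024).

*Proof of Lemma 1.* First suppose that all probabilities are multiples of $2^{-t_0}$, and put $z^{(t_0)}=z$. For $t=t_0,\dots,1$, we turn $z^{(t)}$, whose entries are multiples of $2^{-t}$, into $z^{(t-1)}$.

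In each of the $n$ distributions, an even number of elements have a probability that is an odd multiple of $2^{-t}$. Pair these elements within each distribution, and call the pairs $(\zeta_j,\zeta'_j)$. With $u_j$ the $j$th standard basis vector, apply Theorem 1 to
$$w_j=\frac1{\sqrt5}\bigl(u_j,\ a(\zeta_j)-a(\zeta'_j)\bigr).$$
Add $\epsilon_j2^{-t}$ to the probability of $\zeta_j$ and subtract it from that of $\zeta'_j$. The result $z^{(t-1)}$ consists of probability distributions whose entries are multiples of $2^{-(t-1)}$, and no support has grown. In particular, $z^{(0)}$ selects one element from each original support.

For a), condition on the process up to $z^{(t)}$. By Theorem 1, the exponential of the next change in $\sum_\pi z^{(t)}(\pi)\langle h,a(\pi)\rangle$ has expectation at most $\exp(100\cdot4^{-t}\|h\|^2)$. Iterating over $t$ proves a).

For b), note that $(f(\zeta_j)-f(\zeta'_j))^2\le f(\zeta_j)+f(\zeta'_j)$ and that every paired element has probability at least $2^{-t}$. Theorem 1, applied to the coordinates $u_j$, gives for every real $\lambda'$
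$$\mathbb E\bigl[\exp(\lambda'z^{(t-1)}(f))\mid z^{(t)}\bigr]\le\exp\bigl((\lambda'+100\cdot2^{-t}\lambda'^2)\,z^{(t)}(f)\bigr).$$
Define $\lambda_0=\lambda$ and $\lambda_t=\lambda_{t-1}+100\cdot2^{-t}\lambda_{t-1}^2$. For $|\lambda|\le1/400$, induction shows that $\lambda\le\lambda_t\le\lambda+400\lambda^2(1-2^{-t})$ and $|\lambda_t|\le2|\lambda|$. Hence
$$\mathbb E\exp(\lambda z^{(0)}(f))\le\exp(\lambda_{t_0}z(f))\le\exp\bigl((\lambda+400\lambda^2)z(f)\bigr),$$
which is b).

For general $z$, take dyadic approximations with the same supports that converge to $z$. The laws of the resulting choices lie in a compact simplex, so a subsequence converges. Both inequalities pass to the limit. ∎
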